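# A Ten-Neighbor Collision and a Sharp Shell-Size Threshold for Fourth-Order Geometric Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Third-order correlations of a point cloud first lose information at six neighbors, and the standard repair is to pass to fourth order. How far does that repair reach? We construct noncongruent ten-neighbor clouds in $\mathbb R^3$ with identical complete reflection-even fourth-order correlations. The smallest pair previously reported has thirteen neighbors. Our pairs form a five-parameter family that includes integer points on a single sphere. When parity-odd channels are retained, we lower the record from eighteen neighbors to thirteen. We then determine exactly how much radial degeneracy a collision requires. A cloud of any size is reconstructed up to $O(3)$ from its fourth-order correlation if no four neighbors are equidistant from the center. For every $N\ge10$, allowing four equidistant neighbors destroys this guarantee. The proofs use no computer assistance. We do not prove that ten is the smallest possible size.

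## 1 Introduction

Atom-centered descriptors pool the shapes of all $k$-neighbor clusters around a center. The case $k=3$ is the bispectrum. The case $k=4$ is the trispectrum, which underlies five-body scalar ACE models (Drautz, 2019). The bispectrum is incomplete (Pozdnyakov et al., 2020), and Anonymous (2027) proved that its reflection-even part first fails at six neighbors. That work also showed that six-neighbor collisions need a repeated radius, and it used fourth-order cards to repair its benchmark.

Much less is known at fourth order. Domina & Ceriotti (2026) found collisions, the smallest with thirteen neighbors. Parity-odd channels separate that pair. Their smallest example that survives those channels is an eighteen-point planar pair due to Mandereau et al. (2011). In the positive direction, fourth order inherits the third-order guarantees for at most five neighbors or for distinct radii.

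We improve both sides:

1. We give a reflection-even fourth-order collision with ten neighbors, and a collision with thirteen neighbors that survives parity-odd channels.
2. We prove that fourth order reconstructs every cloud with at most three neighbors at each radius, whatever its size or symmetry.
3. We show that three cannot be replaced by four for any $N\ge10$. For $N\ge11$, a single set of four equidistant neighbors suffices.

These results concern ideal correlations about one center, with unlimited radial and angular resolution. The collisions therefore persist under every basis truncation.

## 2 Representation and reconstruction problem

A *cloud* is a finite set $X\subset\mathbb R^3\setminus\{0\}$. Two clouds are *congruent* if an element of $O(3)$ maps one to the other. A *shell* of $X$ consists of all its points at a given radius. With $\mu_X=\sum_{x\in X}\delta_x$, put

$$C_k(X)=\int_{O(3)}(Q_\#\mu_X)^{\otimes k}\,dQ .$$

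Averaging over $SO(3)$ instead defines $C_k^+(X)$, which retains the parity-odd channels.

An invariant measure is determined by its image in the orbit space. Hence $C_4(X)=C_4(Y)$ holds exactly when

$$\sum_{x_1,\dots,x_4\in X}\Phi(x_1,\dots,x_4)=\sum_{y_1,\dots,y_4\in Y}\Phi(y_1,\dots,y_4)\tag{1}$$

for every $O(3)$-invariant function $\Phi$. Equivalently, the unlabelled Gram decks agree through order four.

**Lemma 1 (Parity switching).** *Let $G$ be $O(3)$ or $SO(3)$. For $s\in\{\pm1\}^m$, let*

$$F_s=B_1^{s_1}\sqcup\dots\sqcup B_m^{s_m},\qquad X_s=W\sqcup F_s ,$$

*where $W$ and the $B_j^\pm$ are finite sets. Suppose the $G$-orbit of $X_s$ depends only on the parity $s_1\cdots s_m$. Then the two parity classes have equal $G$-averaged correlations at every order $k<m$. If all the $F_s$ lie in one $G$-orbit, this also holds for $k=m$.*

*Proof.* Expand $\sum_s s_1\cdots s_m\,\mu_{X_s}^{\otimes k}$ into tensor products of the parts. A term that omits part $j$ cancels when summed over $s_j$. For $k<m$ nothing remains. For $k=m$ no remaining term involves $W$, so the sum equals $\sum_s s_1\cdots s_m\,\mu_{F_s}^{\otimes m}$. Under the additional hypothesis, this has $G$-average zero. Finally, the $G$-average of the original sum is $2^{m-1}$ times the difference of the two correlations. ∎

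## 3 Small collisions and the sharp shell threshold

**Theorem 1 (Small fourth-order collisions).**

*(a) There are noncongruent ten-point clouds with equal $C_4$. They can be chosen on one sphere, or with shell sizes $4+4+2$.*

*(b) For every $N\ge11$ there are noncongruent $N$-point clouds with equal $C_4$ and shell sizes $4+3+3+1+\dots+1$.*

*(c) There are thirteen-point clouds with equal $C_4^+$ that are not related by $O(3)$.*

**Theorem 2 (Sharp shell threshold).** *If every shell of $X$ has at most three points and $C_4(X)=C_4(Y)$, then $X$ and $Y$ are congruent. For each $N\ge10$, this statement fails for $N$-point clouds when three is replaced by four.*

*Proof of Theorem 1(a).* Fix $a,b,c>0$ and $p>q>0$. For $s\in\{\pm1\}^5$, let $X_s$ consist of the ten points

$$s_1(a,a,0),\quad s_2(a,-a,0),\quad \pm(b,0,s_3c),\quad \pm(0,b,s_4c),\quad \pm(p,s_5q,0),\quad \pm(-s_5q,p,0).$$

Three reflections act on the labels as follows.

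| Reflection | Image of $(s_1,s_2,s_3,s_4,s_5)$ |
|---|---|
| $z\mapsto-z$ | $(s_1,s_2,-s_3,-s_4,s_5)$ |
| $y\mapsto-y$ | $(s_2,s_1,s_3,-s_4,-s_5)$ |
| $x\leftrightarrow y$ | $(s_1,-s_2,s_4,s_3,-s_5)$ |

Each preserves parity. The last two can bring $(s_1,s_2)$ to $(+,+)$. The first two fix this value and can bring $(s_3,s_4)$ to $(+,+)$. Thus each $X_s$ is congruent to $X=X_{+++++}$ or to $Y=X_{++++-}$, according to its parity. Lemma 1 gives $C_4(X)=C_4(Y)$.

To separate the clouds, write $v=\sum_i x_i$ and $M=\sum_i x_ix_i^T$, and let $G$ be the Gram matrix. Define the invariant

$$V=\sum_i(x_i\cdot v)^2\|Mx_i\|^2=\sum_{i,j,k,l,m}G_{ij}G_{ik}G_{il}G_{lm}G_{mi}.\tag{2}$$

Both clouds have $v=(2a,0,0)$. They also have the same $M$, with $M_{xx}=M_{yy}$, $M_{xy}=0$ and $M_{xz}=M_{yz}=2bc$. They differ only by reflecting their last four points in $y$. At a point $(x,y,0)$, the $y$-odd part of the summand in (2) is $32a^2b^2c^2x^3y$. Therefore

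$$V(X)-V(Y)=128\,a^2b^2c^2\,pq\,(p^2-q^2)\ne0.\tag{3}$$

The choice $(a,b,c,p,q)=(1,1,2,3,1)$ gives shell sizes $2,4,4$. The choice $(5,5,5,7,1)$ puts every point on the sphere of squared radius $50$:

$$\begin{aligned}
Z&=\{(5,5,0),\ (5,-5,0),\ \pm(5,0,5),\ \pm(0,5,5)\},\\
X&=Z\cup\{\pm(7,1,0),\ \pm(-1,7,0)\},\\
Y&=Z\cup\{\pm(7,-1,0),\ \pm(1,7,0)\}.\qquad\blacksquare
\end{aligned}$$

Parts (b) and (c) are proved in Section S1. Parts (a) and (b) give the second assertion of Theorem 2.

**Why three is nontrivial.** A classical theorem on isotropic invariants lets us align the first two moments of all shells simultaneously. These moments determine a shell of at most three points unless it is an equilateral triangle, which can still turn about its axis. Arbitrarily many triangles may turn independently, about different axes. We must show that a single isometry accounts for all the turns, while never using more than four points in an invariant. Sections S2–S5 prove this. There is little room to spare: the clouds in Theorem 1(b) consist of two such triangles, axial points and one four-point shell.

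**Fourth order is needed.** Apply Lemma 1 to the six points

$$(s_1,0,0),\quad\pm(2,2s_2,0),\quad\pm(0,3,3s_3),\quad(0,0,2s_4).$$

The coordinate reflections flip adjacent pairs of signs, so the two parity classes share $C_3$. Their values of $\|Mv\|^2$ differ. Thus $C_4$ cannot be replaced by $C_3$ in Theorem 2.

## 4 Consequences for learning

**Corollary 1 (Factorization at every size).** *Let $\mathcal K$ be a compact family of $N$-point clouds whose shells have at most three points. Every continuous invariant target on $\mathcal K$ equals $f\circ C_4$ for some continuous $f$.*

*Proof.* The map $C_4$ is weakly continuous, and Theorem 2 makes it injective on congruence classes. By compactness it is a homeomorphism from these classes onto its image. ∎

This extends the argument that Anonymous (2027) gave for $N\le5$. It covers, for example, bounded and uniformly separated clouds whose sorted radii satisfy $r_1\ge\eta$ and $r_{i+3}-r_i\ge\eta$ for a fixed $\eta>0$.

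The proof of Theorem 2 is unchanged if cards carry species labels and shells are split by species. In particular, species-resolved fourth order determines every environment with at most three neighbors of each element.

On the ten-point family, any predictor that factors through $C_4$ gives both clouds the same value. Let $\Delta$ be the gap (3). For the polynomial target (2), the error on one of the two clouds is at least $\Delta/2$. The mean squared error on the equally weighted pair is at least $\Delta^2/4$.

## 5 Relation to earlier reconstruction work

Cancellation between even and odd sign patterns is a classical device in reconstruction theory (Alon et al., 1989) and graph identification (Cai et al., 1992). The new ingredient in Theorem 1(a) is a way to realize five such switches in three dimensions with only ten points.

Domina & Ceriotti (2026) obtain their three-dimensional collisions by decorating a common symmetric core. The second part of Lemma 1 is a form of their principle. Theorem 1(c) uses a twisted square prism as its core, as their thirteen-point pair does, but its decoration is matched by proper rotations. Our ten-point pair needs no such core.

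The only external result used in Theorem 2 is the representation theorem of Wang (1970) and Smith (1971), stated in Section S2. Descriptors that retain a shared reference tuple achieve completeness by another route (Nigam et al., 2024). Theorem 2 concerns the ordinary pooled correlation.

## 6 Limitations and conclusion

Together with the five-neighbor theorem of Anonymous (2027), Theorem 1 places the smallest reflection-even fourth-order collision between six and ten neighbors. Its exact size remains open. Theorem 2 gives neither a stability constant nor a sufficient finite basis size. The examples are local environments, and we make no claim that they occur in a material.

In terms of shell size the boundary is exact. Fourth-order pooling loses nothing while at most three neighbors share a radius, and it can fail once four do.

---

# Supplementary Material

## S1 The remaining collisions

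**Proof of Theorem 1(b).** Let $\varphi$ denote azimuth about the $z$-axis. The cloud $X$ has five parts:

- $P$ consists of $N-10$ points on the positive $z$-axis.
- $A$ is an equatorial equilateral triangle at azimuths $0^\circ,120^\circ,240^\circ$.
- $B$ is an equatorial equilateral triangle at azimuths $90^\circ,210^\circ,330^\circ$.
- $D_+$ consists of two points at height $1$ and azimuths $60^\circ,240^\circ$.
- $D_-$ consists of two points at height $-1$ and azimuths $120^\circ,300^\circ$.

Choose the radii so that the shells are $A$, $B$, $D_+\cup D_-$ and the individual points of $P$. Obtain $Y$ by exchanging the azimuths of $D_+$ and $D_-$.

The reflection $z\mapsto-z$ matches all four-tuples that avoid $P$. A four-tuple meeting $P$ misses at least one other part. In each case an isometry fixing the $z$-axis pointwise maps each remaining part of $X$ to its counterpart in $Y$:

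| Missing part | $A$ | $B$ | $D_+$ | $D_-$ |
|---|---|---|---|---|
| Image of $\varphi$ | $180^\circ-\varphi$ | $-\varphi$ | $\varphi+120^\circ$ | $\varphi+240^\circ$ |

Grouping these tuples by the set of parts they meet proves (1).

A congruence must fix $P$ and preserve both triangles, so it is a rotation about the $z$-axis. No such rotation exchanges two horizontal directions at $60^\circ$ to each other. ∎

**Proof of Theorem 1(c).** Let $K\subset SO(3)$ be the group of order eight generated by the quarter-turn about $e_3$ and the half-turn about $e_1$. In Lemma 1 take

$$W=K\cdot(3,2,1),\qquad B_j^{\pm}=\{\pm e_j\}\ \ (j=1,2,3),$$

$$B_4^+=\{2e_1,-2e_1\},\qquad B_4^-=\{2e_2,-2e_2\}.$$

The first three parts are singletons, so $|X_s|=13$. The generators of $K$ send $s$ to $(-s_2,s_1,s_3,-s_4)$ and $(s_1,-s_2,-s_3,s_4)$. Thus $K$ preserves parity and is transitive on the values of $(s_1,s_2,s_3)$, hence on each parity class.

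The rotation $R$ that fixes $e_1$ and sends $(e_2,e_3)$ to $(-e_3,e_2)$ maps $F_{++++}$ to $F_{++-+}$. Lemma 1 therefore gives $C_4^+(X_{++++})=C_4^+(X_{++-+})$.

A congruence between these clouds preserves the $e_1$-axis and maps $\{e_1,e_2,e_3\}$ to $\{e_1,e_2,-e_3\}$. It is therefore $R$ or the reflection $z\mapsto-z$. These send $(3,2,1)$ to $(3,1,-2)$ and $(3,2,-1)$, neither of which lies in $W$. ∎

## S2 Reduction to equilateral shells

From now on $C_4(X)=C_4(Y)$, and every shell of $X$ has at most three points. Each shell $B$ of $X$ corresponds to a shell $B'$ of $Y$ with the same radius and size.

A *covariant of degree at most $d$* is a linear combination of sums, over tuples of at most $d$ points, of equivariant tensor-valued functions. The shell moments

$$v_B=\sum_{b\in B}b,\qquad M_B=\sum_{b\in B}bb^T,\qquad T_B=\sum_{b\in B}b^{\otimes3}$$

have degree one, as do all higher shell moments. We write $T(x)$ for $T(x,x,x)$.

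A covariant is *common* if it has the same value on $X$ and $Y$. A *test* is a full contraction of covariants of total degree at most four. By (1), every test has the same value on $X$ and $Y$.

**Theorem (Wang, 1970; Smith, 1971).** *A finite indexed family of vectors in $\mathbb R^3$ and real symmetric $3\times3$ matrices is determined, up to a simultaneous $O(3)$ transformation, by the quantities $u\cdot v$, $u\cdot Av$ and $u\cdot ABv$, together with the traces of products of at most four of the matrices. Here $u,v$ range over the vectors and $A,B$ over the matrices, with repetitions allowed.*

For the family of all $v_B$ and $M_B$, these quantities are tests. We may therefore replace $Y$ by a congruent copy and **assume that every $v_B$ and $M_B$ is common.**

**Lemma S1.** *Either $B'=B$, or $B$ and $B'$ are equilateral triangles on the same circle.*

*Proof.* One or two points are determined by their mean and covariance. Three points on a sphere are not collinear, so their mean and covariance determine their plane and hence their circle. Identify this circle with the complex unit circle. The two moments determine the elementary symmetric functions $\epsilon_1,\epsilon_2$ of the points. Since $\epsilon_2=\epsilon_3\bar\epsilon_1$, they also determine $\epsilon_3$ unless $\epsilon_1=0$. That is the equilateral case. ∎

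Call an equilateral shell $E$ a *triangle*. It is *moved* if $E'\ne E$, and *great* if its plane contains the origin. Let $n$ be its unit normal, or *axis*. If $E$ is not great, then $v_E$ is a nonzero multiple of $n$. With a complex coordinate $\zeta$ on $n^\perp$,

$$T_E(x)=T^{\rm ax}_E(x)+\operatorname{Re}(\bar t_E\,\zeta^3).\tag{S1}$$

The rotationally symmetric part $T^{\rm ax}_E$ and the modulus $|t_E|>0$ depend only on the circle. The argument of $t_E$ is three times the azimuth of a vertex, so $t_E$ determines $E$ on its circle. For a great triangle, $T^{\rm ax}_E=0$.

For a moved triangle put $S=T_E-T_{E'}\neq0$. **Every contraction of $S$ with common covariants of total degree at most three vanishes.**

Suppose $S$ vanishes at a vector not parallel to $n$. Choose orthonormal coordinates $(w,y,k)$ with the $k$-axis along $n$ and that vector in the plane $y=0$. Then $t_E$ and $t_{E'}$ have equal real parts and equal moduli, so they are conjugate. Writing $\sigma$ for the reflection $y\mapsto-y$, we obtain

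$$E'=\sigma E,\qquad S(x)=\lambda\,y(y^2-3w^2),\qquad S(x,x,d)=-2\lambda\,wy\,d_w\quad\text{if }d_y=0,\tag{S2}$$

with $\lambda\ne0$. Conversely, the first of these identities implies the other two.

## S3 Clouds with a distinguished plane

**Lemma S2.** *The clouds are congruent in either of the following cases.*

*(i) Two of the vectors $v_B$ are linearly independent.*

*(ii) In some shell $\{a,a_1,a_2\}$, the edge $a_1a_2$ differs in length from both other edges, and $a$ and $m=a_1+a_2$ are linearly independent.*

*Proof.* Let $\Pi$ be the span of the two independent vectors. We first establish two facts:

- All vectors in $\Pi$ and all symmetric matrices supported on $\Pi$ are common covariants of degree at most two.
- For every moved triangle, $S$ vanishes on $\Pi$.

Both are immediate in case (i). In case (ii) the shell is unmoved. Its distinguished edge can be selected by its length, so every tensor power of $m$ has degree at most two. The same holds for $a$: subtract the contributions of $a_1,a_2$ from the shell moment. The vector $a+m$ has degree one. The tensor squares of $a$, $m$ and $a+m$ span the symmetric matrices on $\Pi$. Moreover,

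$$S(a)=S(m)=S(a,a,a+m)=S(a+m)=0,$$

so $S|_\Pi=0$.

If no triangle is moved, then $X=Y$. Otherwise, $S|_\Pi=0$ forces the axis of each moved triangle into $\Pi$. By (S2), every moved triangle is carried to its partner by the reflection $\sigma$ in $\Pi$. It remains to show that $\sigma B=B$ for each unmoved shell $B$.

Fix a moved triangle and use its coordinates (S2), so that $\Pi=\{y=0\}$. Let $B^\circ=\{b\in B:\sigma b\notin B\}$. Its points have $y\ne0$ and distinct projections $(w,k)$. For every polynomial $f$ of degree at most two, a test gives

$$\sum_{b\in B}S(b)f(b_w,b_k)=0 .$$

Only $B^\circ$ contributes, because $S$ is odd in $y$. Quadratics can interpolate arbitrary values at three points, so $y^2=3w^2$ on $B^\circ$. The projections therefore lie on the ellipse $4w^2+k^2=r^2$, where $r$ is the radius of $B$. In particular, they are affinely independent.

Now use the tests $\sum_bS(b,b,d)=0$ and $\sum_bS(b,b,Db)=0$, with $d\in\Pi$ and $D$ symmetric on $\Pi$. By (S2), they give

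$$\sum_{b\in B^\circ}b_wb_y\,f(b_w,b_k)=0$$

for every affine $f$. Hence $wy=0$ on $B^\circ$. Since also $y^2=3w^2\ne0$ there, $B^\circ$ is empty. Thus $Y=\sigma X$. ∎

## S4 Matching one triangle

Assume from now on that neither case of Lemma S2 occurs. Let $v$ be a nonzero $v_B$ if there is one, and put $v=0$ otherwise.

We first describe the shells that are not triangles. A singleton lies on $\mathbb Rv$. A pair is antipodal, or it has its midpoint on $\mathbb Rv$ and its edge perpendicular to $v$.

A nonequilateral triple has an edge $a_1a_2$ of unique length. Since (ii) fails, $a_1+a_2$ is a multiple of the third point $a$. The sum of the triple is nonzero, so $a\in\mathbb Rv$. The edge is perpendicular to $v$. This is clear if $a_1+a_2\ne0$. If $a_2=-a_1$ and $a\cdot a_1\neq0$, the triple is scalene and satisfies (ii) at the vertex $a_1$.

*Mark* the direction of each of these pairs and edges, and the axis of each great triangle. Represent a marked line by a unit vector $\ell$. We need two properties.

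- Every even tensor power of $\ell$ is common of degree at most two. Use the difference of the two endpoints, or the cross product of two vertices. For an antipodal two-point shell, degree one suffices.
- Some matrix $N_\ell=\ell\ell^T+\kappa_\ell vv^T$ is common of degree at most one, with $\kappa_\ell=0$ unless $\ell\perp v$. It is a linear combination of $M_B$ and $I$.

The first property gives, for every moved triangle and every marked line,

$$S(\ell)\,(\ell\cdot v)=0.\tag{S3}$$

Let $H\subset O(3)$ be the group that fixes $v$ and preserves every marked line. It preserves every shell that is not a triangle, and the circle of every triangle.

**Lemma S3.** *For each triangle $E$ there is $h_E\in H$ with $h_EE=E'$.*

*Proof.* Assume $E$ is moved. Attach to each vertex $e$ the list of values $e\cdot v$ and $e\cdot N_\ell e$, over all marked $\ell$. The joint moments of these lists through order three are tests. Such moments determine a multiset of three lists. Hence some bijection $E\to E'$ preserves $e\cdot v$ and every $(e\cdot\ell)^2$. Extend it to $g\in O(3)$ fixing $n$. Then $gv=v$.

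Write $\bar\ell$ for the projection of $\ell$ to $n^\perp$. A binary quadratic form is determined by its values at three pairwise independent vectors. Therefore $g\bar\ell=\pm\bar\ell$ whenever $E$ is great or $\ell\perp n$. Call $\ell$ *tilted* if it is neither parallel nor perpendicular to $n$.

*Case 1: $v$ is nonzero and parallel to $n$.* If no marked line is tilted, then $g\in H$. Otherwise let $\ell$ be tilted. By (S3), $S(\ell)=0$, so (S2) holds with $\ell_y=0$.

For any marked $\ell'$, contracting $S$ with $N_\ell v$ and $N_{\ell'}$ gives $S(\ell,\ell',\ell')=0$. Thus $\ell'_w\ell'_y=0$. If $\ell'_y\ne0$, then $S(\ell')\ne0$, and (S3) shows that $\ell'$ is the $y$-axis. Hence $\sigma\in H$.

*Case 2: $v=0$, or $v$ is not parallel to $n$.* Now $E$ is great. If $v=0$ and all marked lines are parallel to $n$, take $h_E=g$. If $v=0$ and $E'=-E$, take $h_E=-I$.

In the remaining situations, $g|_{n^\perp}$ has a real eigenvector and is not $\pm I$. It is therefore a reflection, and we may use (S2) with $\sigma=g$. We have $v_y=0$, and $\ell_w\ell_y=0$ for every marked line.

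Thus $\sigma\in H$ unless some tilted $\ell$ has $\ell_w=0$. For such a line, (S3) gives $\ell\cdot v=0$, so $v$ lies on the $w$-axis. The half-turn about that axis maps $E$ to $E'$. It belongs to $H$ unless some tilted $\ell'$ has $\ell'_y=0$.

Suppose both lines exist. Then $\ell\cdot\ell'\ne0$. If $v\ne0$, contracting $S$ with $N_\ell N_{\ell'}$ and $v$ gives

$$-\lambda\,(\ell\cdot\ell')\,\ell_y\ell'_wv_w\ne0,$$

a contradiction. If $v=0$, use the test

$$\sum_{e\in E}(e\cdot\ell)^5\,(e\cdot N_{\ell'}\ell).$$

It is a nonzero multiple of $\sum_e e_y^5e_w$, hence of $\sin6\theta$, where $\theta$ is the azimuth of a vertex. Its value on $E'=\sigma E$ has the opposite sign. So $\sin6\theta=0$, which means $E'=\pm E$. Both possibilities have been excluded. ∎

## S5 Matching all triangles at once

The next lemma completes the proof of Theorem 2.

**Lemma S4.** *There is one $h\in H$ with $hE=E'$ for every triangle $E$.*

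*Proof.* Suppose first that $v$ and all marked lines lie along one axis. Then all triangles are coaxial. By (S1), the tests $\langle T_E,T_F\rangle$ determine the Gram matrix of the planar vectors $t_E$. One orthogonal map of the plane thus sends every $t_E$ to $t_{E'}$. It is induced by an element of $O(3)$ that fixes the axis pointwise, and this element lies in $H$.

Otherwise, form a graph on the marked lines and $v$ (if nonzero), joining two members when they are not orthogonal. Its connected components span mutually orthogonal subspaces, which we call *blocks*. If these span only a plane, add its normal line as another block. A block is *free* unless it contains a nonzero $v$. The group $H$ consists exactly of the independent sign changes $\varepsilon_U$ of the free blocks $U$.

The axis $n$ of a triangle lies in a block. So either $n^\perp$ lies in one block, or it is spanned by unit vectors $u,z$ from two different blocks. In the second case, using $u,z$ also for the coordinate functions, the planar term of (S1) is

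$$\alpha(u^3-3uz^2)+\beta(z^3-3zu^2).\tag{S4}$$

In both cases $T_E$ is the sum of an $H$-invariant part and components $T_E^U$ on which $H$ acts by $\varepsilon_U$. It suffices to prove

$$\varepsilon_U(h_E)=\varepsilon_U(h_F)\quad\text{whenever }T_E^U\ne0\text{ and }T_F^U\ne0.\tag{S5}$$

These shared signs then define $h$.

Each test below is an $H$-invariant bilinear form in $(T_E,T_F)$. It splits into an unchanged term and one term for each free block. Passing to $Y$ multiplies the $U$-term by $\varepsilon_U(h_E)\varepsilon_U(h_F)$. So (S5) follows whenever a combination of tests isolates a nonzero $U$-term. We use primes for the data of $F$ in (S4), and put

$$\Omega(x,x')=\langle T_E(x,\cdot,\cdot),\,T_F(x',\cdot,\cdot)\rangle .$$

The contraction of $\Omega$ with a common matrix of degree at most two is a test. As $x$ varies, contracting the planar term of (S1) with $x$ produces every traceless symmetric matrix on $n^\perp$.

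*Three one-dimensional blocks.* If the two axes differ, their normal planes share one block. Its term in $\langle T_E,T_F\rangle$ is the product of the two coefficients.

If the axes agree, the two planar terms are $4\alpha\alpha'$ and $4\beta\beta'$. When one of their blocks is not free, the other term is already isolated. Otherwise one of the two blocks is marked, say $\mathbb Ru$. The test $T_E(u)T_F(u)=\alpha\alpha'$ then separates the terms.

*A plane $U$ and its normal $\mathbb Rz$.* Each axis is parallel to $z$ or lies in $U$. If both lie in $U$, put $\gamma=u\cdot u'$. When $U$ is not free, only such pairs matter, and $\langle T_E,T_F\rangle$ isolates $\beta\beta'(1+3\gamma^2)$.

Let $U$ be free. It contains marked lines $\ell,\ell'$ that are neither parallel nor orthogonal. The matrices $N_\ell$, $N_{\ell'}$, their two products, $vv^T$ and $I$ span a space containing $zz^T$ and every matrix supported on $U$. Thus $\Omega(z,z)$ and all entries of $\Omega|_{U\times U}$ are tests.

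If $E$ has axis $z$, only the $U$-term can change. Whenever $T_F^U\ne0$, there is $x'\in U$ for which $T_F^U(x',\cdot,\cdot)$ restricts to a nonscalar matrix on $U$. Hence the $U$-term of $\Omega|_{U\times U}$ is nonzero. The same argument applies with $E$ and $F$ exchanged.

If both axes lie in $U$, both triangles are great, and (S4) gives

$$\Omega(u,u')=(1+\gamma^2)\alpha\alpha'+2\gamma\beta\beta',\qquad \Omega(z,z)=2\gamma\alpha\alpha'+(1+\gamma^2)\beta\beta'.$$

This system has determinant $(1-\gamma^2)^2$, so it separates the terms unless the axes agree. If they agree, choose a marked $\ell\in U$ with $\ell\cdot u\ne0$. Then $T_E(\ell)T_F(\ell)=\alpha\alpha'(\ell\cdot u)^6$ and $\langle T_E,T_F\rangle$ separate them.

*One three-dimensional block.* If $v\ne0$, the group $H$ is trivial. So let $v=0$. Then $H=\{\pm I\}$, and every shell is an antipodal pair or a great triangle.

By connectedness there are independent marked lines $\ell_1,\ell_2,\ell_3$ with $\ell_2$ orthogonal to neither of the others. Every symmetric matrix is then common of degree at most two. Indeed, products of at most two $N_{\ell_i}$ supply all $\ell_i\ell_j^T+\ell_j\ell_i^T$, except possibly for $\{i,j\}=\{1,3\}$ when $\ell_1\perp\ell_3$. In that event $I$ supplies the missing matrix. Its coefficient in the expansion of $I$ is $(\ell_1\cdot\ell_2)(\ell_2\cdot\ell_3)$ divided by the Gram determinant, and is nonzero. Thus the symmetric part of $\Omega$ is the same for $X$ and $Y$.

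Suppose $E$ and $F$ have different axes. Take orthonormal bases $(d,u)$ and $(d,u')$ of their planes. Then

$$\langle dd^T-uu^T,\ dd^T-u'u'^T\rangle=1+(u\cdot u')^2>0,$$

so $\Omega\ne0$. If $\Omega$ were antisymmetric, its kernel would contain both axes, which would force $\Omega=0$. Its symmetric part is therefore nonzero, and $h_E=h_F$. By transitivity, this proves (S5) unless all triangles share one axis $n$.

In that last case, every marked line other than $n$ comes from an antipodal shell, so its even powers have degree one. Suppose $h_E\ne h_F$. Then every bilinear test vanishes. In particular $\langle T_E,T_F\rangle=0$, so the two cubics have no common zero off the axis.

Choose a marked $\ell\nparallel n$. Exchanging $E$ and $F$ if necessary, assume $T_E(\ell)\ne0$. For each marked $\ell'\nparallel n$, the test

$$T_E(\ell)\,T_F(\ell,\ell',\ell')$$

vanishes. Take the $w$-axis along the projection of $\ell$ to $n^\perp$. The case $\ell'=\ell$ shows that $T_F$ is a multiple of $y(y^2-3w^2)$, and hence $T_E$ is a multiple of $w(w^2-3y^2)$. The general case then gives $\ell'_w\ell'_y=0$.

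Neither the $w$-axis nor the $y$-axis is a block. So there are tilted marked lines $\ell'$ in the plane $y=0$ and $\ell''$ in the plane $w=0$. But then the test

$$T_E(\ell')\,T_F(\ell'')\,(\ell'\cdot\ell'')$$

is nonzero. This contradiction proves (S5). ∎
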